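# Spillovers, Homophily, and Selection with Unobserved Group Confounders: Exponential Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sánchez-Becerra (2022) identifies average direct and spillover effects by conditioning on individual covariates and a group characteristic. I remove the requirement that the group characteristic be observed, estimable, or unrelated to the effects. It may be infinite-dimensional. In sparse networks of size $N$ with local spillovers and continuous covariates, the worst-case width of the identified set is $e^{-\Theta(N)}$, without any smoothness. For the share of treated friends I find the exact exponent, in sparse and dense networks. Under Hölder conditions of total order $\theta$ per covariate, the minimax error from $G$ sparse networks is
$$G^{-1/2}+N^{-\theta}e^{-\Theta(\sqrt{\log GN})}+e^{-\Theta(N)}.$$
An explicit estimator attains this rate and is asymptotically normal when $G=O(N^{2\theta})$. The power $2\theta$ cannot be improved.

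## 1 Introduction

Observational studies of spillovers often use data from many villages or schools. In each of them people choose whether to join a program and whom to befriend, and the same traits may drive both choices. Sánchez-Becerra (2022) shows how to separate spillovers from this sorting. In a model with random coefficients and dyadic links, his main theorem states that own and friends' treatment are unconfounded given a person's covariates $C$ and a group characteristic $\Psi$. Inverse weighting then identifies the average partial effects. Under anonymous interactions the weights depend on a three-dimensional network propensity score.

The difficulty is that $\Psi$ must contain everything that makes one village differ from another: who lives there, who is recruited, who mixes with whom, and who benefits. It is rarely observed, and without it the weights are unknown. That paper offers two remedies. The first is to estimate the missing controls with uniform error $o(G^{-1/2})$, where $G$ is the number of groups. Even for a group mean, this requires the group size $N$ to be much larger than $G$. The second is to assume that the coefficients are independent of the network propensity score given the observed controls. The applications do this with normal random effects.

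This paper determines what can be learned with neither remedy. Every group has its own unknown covariate density, selection rule, link function and distribution of effects, and these may be related to each other in any way. I establish three results.

First, point identification fails, but only by an exponentially small amount. For bounded exposures of finite radius in sparse networks, the worst-case width of the identified set is $e^{-\Theta(N)}$. The covariates are continuous and no function is assumed to be smooth.

Second, in the leading specification, where outcomes depend on the share of treated friends, the width is $\rho^{N+o(N)}$ for an explicit overlap constant $\rho$. This holds in dense networks as well.

Third, I obtain the minimax error for all $G$ and $N$, up to constants in the exponents. Suppose there are $d$ covariates, mean coefficients have smoothness $a>0$, and selection and link probabilities have smoothness $b$. Put $\theta=(a+b)/d$. Standard $\sqrt G$ inference is possible when $G=O(N^{2\theta})$, and the $\sqrt G$ rate is unattainable when $G\ge N^{2\theta+\epsilon}$. With enough smoothness, $G$ can be any power of $N$.

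These results have a price relative to the original identification theorem. I assume bounded coefficients, uniform overlap and equal group sizes. Except in the second result, I also assume bounded expected degrees and spillovers of finite radius. Individual confounders must still be observed.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 contain the identification results, Section 6 treats estimation, and Section 7 concludes. Proofs are in the Appendix.

## 2 Related Literature

Three strands of work are relevant. The first studies spillovers in random networks. Li and Wager (2022) consider randomized treatments. Liu (2026) extends the propensity score approach to a joint model of treatment and links, and proves normality of a doubly robust estimator as the number of networks grows. His assignment models are parametric and his identifying assumption is that confounders are observed. Latent attributes enter through a plug-in argument that is stated without proof.

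The second strand studies unobserved group effects. Arkhangelsky and Imbens (2018) remove them by assuming an exponential family with a known sufficient statistic, and estimate effects on a subpopulation with overlap. Fu, Wang and Zhang (2026) adapt that approach to networks using graph neural networks. Exponentially shrinking identified sets are known for panels with discrete regressors (Chernozhukov et al., 2013) and for logit models, where Davezies, D'Haultfœuille and Laage (2021) use Chebyshev approximation. Beyhum et al. (2026) reduce bias by approximately inverting a specified likelihood. Bonhomme et al. (2026) use higher-order orthogonal moments with nuisance parameters of bounded dimension. Here the group effect is a collection of unknown functions, and observations remain dependent after conditioning on it. To my knowledge, neither identification rates nor minimax rates were available in this setting.

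The third strand studies functionals of one independent sample. The product bias of order $N^{-\theta}$ is familiar from Robins et al. (2008) and Newey and Robins (2018). Hou and Li (2026) show that a rough covariate density slows the estimation of conditional effects. I claim no novelty for the exponent $\theta$ in the problem with one group and no network.

I also borrow several techniques. The lower bounds combine the perturbations of Robins et al. (2009) with moment matching, as in Lepski, Nemirovski and Spokoiny (1999). The estimator is a stochastic approximation (Robbins and Monro, 1951) run on several grids (Brandt, 1977). To analyze it I use the correlation-error expansion of kinetic theory (Paul, Pulvirenti and Simonella, 2019), for which I prove a bound in dyadic networks. Section 5 draws on identification from nearly equal covariates (Hoderlein and White, 2012) and on differencing small network configurations (Graham, 2017).

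## 3 Model

There are $G\ge1$ independent and identically distributed groups of size $N\ge2$. I omit the group index $g$ when possible. Individual $i$ has covariates $C_i\in[0,1)^d$ and a treatment $D_i\in\{0,1\}$. The network $A$ is undirected and has no self-links. Outcomes follow the random coefficients model
$$Y_i=X_i'\tau_i,\qquad X_i=(1,D_i,\varphi_i',D_i\varphi_i')'\in\mathbb R^{d_x},\qquad \tau_i=(\alpha_i,\beta_i,\gamma_i',\delta_i')',$$
where the exposure $\varphi_i$ is a known function of $(i,A,D,C)$. The researcher observes $(C,D,A,Y)$. Each group also has an unobserved characteristic $\Psi$ with values in an arbitrary standard Borel space. The target is the average partial effect
$$\tau=\mathbb E[\tau_i]=\mathbb E[\tau(\Psi)],\qquad \tau(\Psi)=\mathbb E[\tau_i\mid\Psi].$$

Fix $K\ge2$. Apart from the bound on $\tau_i$, the next two assumptions are those of Sánchez-Becerra (2022).

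**Assumption 1 (Sampling and Selection).** Given $\Psi$, the vectors $(C_i,D_i,\tau_i)$ are i.i.d. Moreover, $\tau_i$ is independent of $D_i$ given $(C_i,\Psi)$, and $\|\tau_i\|\le K$.

**Assumption 2 (Dyadic Links).** Given $\Psi$ and all $(C_i,D_i,\tau_i)$, the links $A_{ij}$, $i<j$, are independent with probabilities $w(C_i,C_j)$. The function $w$ is symmetric and may depend on $\Psi$.

Let $f$ be the density of $C_i$ given $\Psi$, and define
$$p(c)=\mathbb P(D_i=1\mid C_i=c,\Psi),\qquad m(c)=\mathbb E[\tau_i\mid C_i=c,\Psi],$$
$$Q(c)=\mathbb E[X_iX_i'\mid C_i=c,\Psi].$$
All of $f,p,w,m,Q$ depend on $\Psi$ in an unknown way. Conditions on them are understood to hold for every $\Psi$ and all arguments.

A *structure* is a joint law of the observed and unobserved variables of a group. For a class $\mathcal M$ of structures, the worst-case width of the identified set is
$$\Delta(\mathcal M)=\sup\{\|\tau(P)-\tau(P')\|:\ P,P'\in\mathcal M\text{ give the same law to }(C,D,A,Y)\}.$$

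**Remark 1 (Observed group characteristics).** Theorems 1 and 2 of Sánchez-Becerra (2022) give $\tau=\mathbb E[Q(C_i)^{-1}X_iY_i]$. The width would therefore be zero if $\Psi$ were observed. Here the formula cannot be used, because $Q$ depends on $\Psi$.

## 4 Identification without Group Controls

### 4.1 Sufficient Conditions

**Assumption 3 (Local Spillovers).** Link probabilities satisfy $w\le K/N$, and $\|X_i\|\le K$. For a fixed $r$, the exposure $\varphi_i$ is a function of the rooted subnetwork formed by the paths of length at most $r$ from $i$, together with the treatments and covariates of its members. This function is invariant to relabeling.

**Assumption 4 (Overlap).** $K^{-1}\le f\le K$ and $Q\succeq K^{-1}I$.

Let $\mathcal M_N$ be the class defined by Assumptions 1–4. Admissible exposures include shares, thresholds, covariate-weighted averages, and functions of friends of friends. Overlap is not imposed conditional on degree, so isolated individuals are allowed.

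Lower bounds require that the class not be empty. Call the exposure *nondegenerate* if it does not use covariates, satisfies Assumption 3, and gives $\mathbb E[X_iX_i']\succeq2K^{-1}I$ when treatments are fair coin flips and $w$ is some constant not exceeding $K/N$. The share of treated friends is nondegenerate for all $N$ once $K$ is large enough. Indeed, with $w=1/N$ a person has exactly one friend with probability at least $1/e$.

Throughout, $\kappa$ is a positive constant that depends only on $K,r,d,d_x$ and, where relevant, on the smoothness indices $a,b$. Its value may change between occurrences.

### 4.2 The Width of the Identified Set

**Theorem 1 (Exponential Identification).** *For every $N$,*
$$\Delta(\mathcal M_N)\le\kappa e^{-N/\kappa}.$$
*If the exposure is nondegenerate, then $\Delta(\mathcal M_N)\ge\kappa^{-1}e^{-\kappa N}$, and this lower bound holds for each coordinate of $\tau$.*

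The proof constructs a statistic of one group whose mean is exponentially close to $\tau$. Call the dyadic cubes of side $2^{-j}$ the *cells of level $j$*. Let $V_{j,\ell}$ be the space of $\mathbb R^{d_x}$-valued functions that are polynomials of degree at most $\ell$ on each such cell. On each cell take a basis $\pi_1,\pi_2,\dots$ of the scalar polynomials of degree at most $\ell$, orthonormal under the uniform distribution. The Lebesgue projection $\Pi_{j,\ell}$ onto $V_{j,\ell}$ has kernel
$$\mathcal K_{j,\ell}(c,c')=2^{jd}\sum_l\pi_l(c)\pi_l(c')\,\mathbf 1\{c,c'\text{ share a cell}\}.$$

A *schedule* is a list $(j_t,\ell_t)$, $t=1,\dots,M$, with $M<N$. Let $\Lambda=\sup\sum_l\pi_l^2$ for the largest degree in the list, and put $\eta=1/(2K^3\Lambda)$. Neither number depends on the levels. Fix disjoint sets $I_0,\dots,I_M$ of $n=\lfloor N/(M+1)\rfloor$ individuals each. Starting from $\widehat m_0=0$, compute
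$$\widehat m_t(c)=\widehat m_{t-1}(c)+\frac\eta n\sum_{i\in I_t}\mathcal K_{j_t,\ell_t}(c,C_i)X_i\big(Y_i-X_i'\widehat m_{t-1}(C_i)\big),\qquad 
\widehat\tau_g=\frac1n\sum_{i\in I_0}\widehat m_M(C_i).\tag{1}$$

The recursion estimates no propensity score and inverts no random matrix. With independent observations, each step would remove a fixed fraction of the bias that lies in $V_{j,\ell}$, however small the cells are. The observations are not independent, since people used in different steps may be friends or share friends. I show that this dependence costs a factor of at most $1+\kappa(M/N)^{1/4}$ per step. The contraction therefore survives for a number of steps proportional to $N$.

## 5 The Share of Treated Friends

Let $L_i=\sum_jA_{ij}$ and $\varphi_i=L_i^{-1}\sum_jA_{ij}D_j$, with $\varphi_i=0$ if $L_i=0$. This is the specification for which Sánchez-Becerra (2022) gives a closed form in terms of the network propensity score. In this case I can drop sparsity and find the exact exponent.

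Put $x_1=fp$ and $x_0=f(1-p)$, and define
$$s_v(c)=\int w(c,c')\big(1-w(c,c')\big)x_v(c')\,dc',\qquad v\in\{0,1\}.$$
Consider two people with covariates $c$. Then $s_v(c)$ is the probability that a third person has treatment $v$ and is a friend of the first but not of the second. In a sparse network, $s_1/(s_0+s_1)$ is approximately the friend propensity score.

**Assumption 5 (Overlap in Links).** For given constants $0<\underline x<1/2<\overline x$ and a given $\sigma_N\in(0,1/4]$, the functions $x_0$, $x_1$, $s_0/\sigma_N$ and $s_1/\sigma_N$ take values in $[\underline x,\overline x]$.

Sparse networks have $\sigma_N$ of order $1/N$, and dense networks have $\sigma_N$ of order one. Networks that are deterministic given the covariates and $\Psi$ are excluded. Let $\mathcal L_N$ be the class defined by this exposure and Assumptions 1, 2 and 5.

**Theorem 2 (Exact Exponent).** *For every sequence $\sigma_N$,*
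$$\lim_{N\to\infty}\Delta(\mathcal L_N)^{1/N}=\rho:=\frac{\sqrt{\overline x}-\sqrt{\underline x}}{\sqrt{\overline x}+\sqrt{\underline x}}.$$
*The same limit holds for the spillover coefficient $\gamma$ alone.*

The proof compares $L_iY_i$ between two similar people, only one of whom is linked to a given third person. The contributions of all other group members cancel in expectation. Those members can then be used to approximate the inverse weights by polynomials.

## 6 Estimation

Identification uses arbitrarily small cells, which a finite sample cannot fill. Rates of estimation therefore require smoothness.

For $s>0$, let $\|\cdot\|_{(s)}$ be the usual Hölder norm. It bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Let $\|\cdot\|_{(0)}$ be the supremum norm. Fix $a\ge0$ and $b>0$, and put $\theta=(a+b)/d$.

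**Assumption 6 (Smoothness).** The exposure does not use covariates, and
$$\|m\|_{(a)}\le K,\qquad\|p\|_{(b)}\le K,\qquad\sup_{c'}\|w(\cdot,c')\|_{(b)}\le K/N.$$

Let $\mathcal M_N(a,b)$ consist of the structures in $\mathcal M_N$ that satisfy Assumption 6. No smoothness is required of $f$, or of any function's dependence on $\Psi$.

The estimator has a tuning parameter $J\in\{0,1,\dots\}$. Put
$$H=J+\lceil\log_2N\rceil,\qquad\ell=\lceil\max(a,b)\rceil,\qquad k_0=\lceil4b/d\rceil.$$
Let $j_0$ be the largest integer with $2^{j_0d}\le\max(1,N/H^2)$, and let $j_1=j_0+J$. With a constant $n_1$ specified in Appendix A.2, run (1) in two phases.

1. For $s=1,\dots,j_1$, take a *block* of $n_1$ steps with level $\max(s,j_0)$ and degree $\ell$.
2. For $s=k_0,k_0-1,\dots,1$, take a *stage* of $n_1\lceil\log_2N\rceil$ steps with level $j_0$ and degree $s\ell$.

The total number of steps satisfies $H\le M\le\kappa H$. The estimator is $\widehat\tau=G^{-1}\sum_g\widehat\tau_g$. If $M\ge N$, set $\widehat\tau_g=0$.

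The first phase exploits the smoothness of $m$, and the second that of $Q^{-1}$. The second phase changes degree because of the network. Dependence can disturb a stage, but unless it disturbs every stage, a remaining one still reduces the bias. Terms that disturb every stage are small.

**Proposition 1 (Bias and Variance in One Group).** *In $\mathcal M_N(a,b)$, whenever $M<N$,*
$$\big\|\mathbb E[\widehat\tau_g\mid\Psi]-\tau(\Psi)\big\|\le\kappa H^\kappa N^{-\theta}2^{-aJ}\exp\big(\kappa H^{5/4}N^{-1/4}\big),\tag{2}$$
$$\operatorname{tr}\operatorname{Var}(\widehat\tau_g\mid\Psi)\le\kappa H^\kappa e^{\kappa J^2}/N.\tag{3}$$

### 6.1 Large Sample Theory

Define the minimax error and a family of rates by
$$\mathcal R(G,N)=\inf_{\widetilde\tau}\sup_{\mathcal M_N(a,b)}\big(\mathbb E\|\widetilde\tau-\tau\|^2\big)^{1/2},$$
$$\mathcal E_s(G,N)=G^{-1/2}+N^{-\theta}e^{-s\sqrt{\log GN}}+e^{-sN}.$$
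The infimum is over all estimators, including those that use the whole network.

**Theorem 3 (Minimax Rate).** *Let $a>0$ and let the exposure be nondegenerate. For all $G$ and $N$,*
$$\kappa^{-1}\mathcal E_\kappa(G,N)\le\mathcal R(G,N)\le\kappa\,\mathcal E_{1/\kappa}(G,N).$$
*The estimator $\widehat\tau$ attains the upper bound with*
$$J=\big\lfloor\epsilon_0\min\{N,\sqrt{\log GN}\}\big\rfloor\tag{4}$$
*for a small constant $\epsilon_0>0$. The upper bound does not need nondegeneracy, and the lower bound also holds for $a=0$.*

The first term of $\mathcal E_s$ is the cost of sampling groups, and the last is the failure of identification. The middle term is the cost of finding similar people in the same group. Adding groups reduces it more slowly than any power of $G$.

Let $\overline\tau=G^{-1}\sum_g\tau(\Psi_g)$ be the infeasible average of the true group effects. Let $\widehat\Omega$ be the sample covariance matrix of $\widehat\tau_1,\dots,\widehat\tau_G$.

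**Theorem 4 (Limiting Distribution).** *Consider structures in $\mathcal M_N(a,b)$.*

*(i) With $J=0$, for all $G$ and $N$,*
$$\big(\mathbb E\|\widehat\tau-\overline\tau\|^2\big)^{1/2}\le\kappa(\log_2N)^\kappa\big((GN)^{-1/2}+N^{-\theta}\big).$$

*(ii) Let $G,N\to\infty$. Suppose either that $a>0$, $G=O(N^{2\theta})$ and $J$ is given by (4), or that $G=O(N^{2\theta-\epsilon})$ for some $\epsilon>0$ and $J=0$. Then $\sqrt G(\widehat\tau-\overline\tau)\to0$ in mean square. If the eigenvalues of $\operatorname{Var}(\tau(\Psi))$ stay bounded away from zero, then*
$$\sqrt G\,\widehat\Omega^{-1/2}(\widehat\tau-\tau)\to_d\mathcal N(0,I).$$

*(iii) If the exposure is nondegenerate, $N\to\infty$ and $G\ge N^{2\theta+\epsilon}$ for some $\epsilon>0$, then $\sqrt G\,\mathcal R(G,N)\to\infty$.*

Under (ii), the researcher does as well to first order as one who is told every group's average effect. For $a>0$ and $\theta\ge1/2$, the growth condition is weaker than the condition $G=o(N)$ needed to estimate even a single group mean with error $o(G^{-1/2})$.

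**Remark 2 (Rough outcomes).** The case $a=0$ imposes no smoothness on outcomes. If selection and link probabilities satisfy Assumption 6 for every $b$, with $K$ depending on $b$, then (ii) covers every polynomial relation between $G$ and $N$.

**Remark 3 (Faster rates).** Sánchez-Becerra (2022) raises the possibility of a $\sqrt{GN}$ rate. Theorem 3 rules this out for $\tau$ in the present model. Part (i) gives that rate for $\overline\tau$, up to logarithms, when $G\le N^{2\theta-1}$.

## 7 Conclusion

Average spillover effects can be learned without observing or modeling the group confounder. The loss of identification is exponentially small in the group size. The tighter constraint is statistical, and the boundary for $\sqrt G$ inference is $G=N^{2\theta+o(1)}$.

I have not matched the constants in the exponents of Theorems 1 and 3. The estimator uses $a$, $b$ and $K$, and its constants are not tuned for small samples. Estimation rates in dense networks remain open.

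## Appendix A: Proofs

The proofs use three lemmas, stated and proved in A.3. I write $\|\cdot\|_q$ for Lebesgue norms, $\mathbf e_i$ for unit vectors, and
$$\Sigma=fQ,\qquad\langle\psi,h\rangle=\int\psi'\Sigma h.$$

### A.1 Main Proofs

#### An expansion of the bias

Condition on $\Psi$. Assumptions 1 and 2 imply $\mathbb E[Y_i\mid C,D,A]=X_i'm(C_i)$. Let $Z_i=(C_i,X_i)$, and write $\mathcal K_t$ and $\Pi_t$ for the kernel and projection of step $t$. For $z=(c,x)$ define
$$S_t^zh=h-\eta\,\mathcal K_t(\cdot,c)\,xx'h(c),\qquad\overline S_th=h-\eta\Pi_t(\Sigma h).$$
Thus $\overline S_t$ is the mean of $S_t^{Z_i}$.

Recursion (1) is linear in $Y$. Step $t$ therefore applies the operator $n^{-1}\sum_{i\in I_t}S_t^{Z_i}$ to the error $m-\mathbb E[\widehat m_{t-1}\mid C,D,A]$. The sets $I_t$ are disjoint and the $Z_i$ are exchangeable. Labeling $M+1$ distinct individuals $0,\dots,M$ gives
$$\tau(\Psi)-\mathbb E[\widehat\tau_g]=\mathbb E\big[(S_M^{Z_M}\cdots S_1^{Z_1}m)(C_0)\big].$$

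For a set $U$ of individuals define the signed measure
$$\mu_U(\cdot\mid c_U)=\sum_{S\subseteq U}(-1)^{|U\setminus S|}\operatorname{Law}(X_S\mid C_S=c_S)\otimes\bigotimes_{t\in U\setminus S}\operatorname{Law}(X_t\mid C_t=c_t).\tag{5}$$
By inclusion–exclusion, the law of $(Z_0,\dots,Z_M)$ equals
$$\sum_{U\subseteq\{0,\dots,M\}}\Big[\mu_U(dx_U\mid c_U)\prod_{t\in U}f(c_t)\,dc_t\Big]\otimes\bigotimes_{t\notin U}\operatorname{Law}(Z_t).$$

Call the steps in $U$ *marked*. Unmarked steps integrate to $\overline S_t$. Expand each marked $S_t^z$ in the monomials $x^0=1$ and $x^{(i,i')}=x_ix_{i'}$, and let $\xi_t\in\{0\}\cup\{1,\dots,d_x\}^2$ index the chosen monomial. This yields
$$\tau(\Psi)-\mathbb E[\widehat\tau_g]=\sum_U\sum_\xi\int\omega(c_U)\,(T_M\cdots T_1m)(c_0)\prod_{t\in U\cup\{0\}}f(c_t)\,dc_t,\tag{6}$$
where
$$\omega(c_U)=\int\prod_{t\in U\setminus\{0\}}x_t^{\xi_t}\,\mu_U(dx_U\mid c_U),\qquad
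T_th=\begin{cases}\overline S_th,&t\notin U,\\ h,&t\in U,\ \xi_t=0,\\-\eta\,\mathcal K_t(\cdot,c_t)\,\mathbf e_i\,h_{i'}(c_t),&t\in U,\ \xi_t=(i,i').\end{cases}$$
For $U=\emptyset$, $\omega=1$.

For a function $h$ that also depends on the covariates of marked steps, let $\|h\|_*$ be the Lebesgue integral of $\|h\|_1$ over those covariates. I use the following three facts, in which $k=|U|$.

**(F1)** A marked step multiplies $\|\cdot\|_*$ by at most $\kappa$. Its input does not depend on $c_t$, and $\int|\mathcal K_t(c,c_t)|\,dc\le\Lambda$.

**(F2)** A run of unmarked steps with the same level and degree multiplies $\|\cdot\|_*$ by at most $\kappa$, whatever its length. This follows from Lemma 2.

**(F3)** If $\|T_M\cdots T_1m\|_*\le\kappa^{k+1}y$ for all $\xi$, then $U$ contributes at most $\kappa\,\varepsilon_M^k\,y$ to the norm of (6), where
$$\varepsilon_M=\kappa\big((M+1)/N\big)^{1/4}.$$
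Indeed, Lemma 1 gives $|\omega|\le K^{2k}(\kappa k/N)^{k/4}$, there are at most $(1+d_x^2)^k$ choices of $\xi$, and $f\le K$.

#### A pair of structures for the lower bounds

Suppose the exposure is nondegenerate, and use the constant $w$ from that definition. Let $\mathbf u$ have entry $1$ in one coordinate of $(\alpha,\gamma)$, entry $-1$ in the matching coordinate of $(\beta,\delta)$, and zeros elsewhere. Put $\tau_i=O_i\mathbf u$, where $O_i\in\{-1,1\}$ is independent of $D_i$ given $(C_i,\Psi)$ and has conditional mean $o(C_i)$. Treated individuals then have $Y_i=0$. The data are a function of the triples $(C_i,D_i,(1-D_i)O_i)$ and an independent network.

Fix integers $j\ge0$ and $k\ge1$. Let $\chi\ne0$ be a smooth function supported in the interior of the left half of the unit cube, with $|\chi|\le1$ and $\int\chi=0$. Let $\chi_B$ be its translate and dilate to a cell $B$ of level $j$, with the same height.

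Independently for each cell, draw $\iota_B\sim\operatorname{Bin}(k,1/2)$ and an independent uniform sign $u_B$. These draws make up $\Psi$. Under the structure $P_\pm$, put
$$z_B=1+\frac{\iota_B}{4k},\qquad v_B=\pm(-1)^{\iota_B}u_B.$$
Let $z(c)$ equal $z_B$ on the left half of $B$ and $2-z_B$ on the right half. For a small constant $\epsilon$, define on $B$
$$f(1-p)=\frac z2,\qquad fp=\frac z2+\epsilon2^{-bj}u_B\chi_B,\qquad o=\epsilon2^{-aj}\frac{v_B\chi_B}{z_B}.$$

*Membership in $\mathcal M_N(a,b)$.* Each cell has probability $2^{-jd}$, and $\mathbb P(D_i=1\mid\Psi)=1/2$. Also
$$p=1-\frac1{2(1+\epsilon2^{-bj}u_B\chi_B/z_B)}.$$
For small $\epsilon$, uniformly in $j$ and $k$, the Hölder bounds hold, $f\in[1/2,2]$, and $p\in[1/4,3/4]$. The treatments of the other individuals are fair coin flips, independent of the network. Hence $Q(c)$ is at least half the matrix in the definition of nondegeneracy, and $Q\succeq K^{-1}I$.

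*Separation.* Since $\int\chi=0$,
$$\mathbb E_\pm[O_i]=\pm\epsilon^22^{-(a+b)j}\,\mathbb E\Big[\frac{(-1)^{\iota_B}}{z_B}\Big]\int\chi^2.$$
The formula for the $k$th difference of $1/z$, with $k!\ge(k/e)^k$, gives
$$\mathbb E\Big[\frac{(-1)^{\iota_B}}{z_B}\Big]=\frac{2^{-k}\,k!\,(4k)^{-k}}{\prod_{i=1}^k(1+i/(4k))}\ge(10e)^{-k}.$$
Each of the two selected coordinates of $\tau$ therefore differs between $P_+$ and $P_-$ by at least
$$\kappa^{-1}2^{-(a+b)j}(10e)^{-k}.\tag{7}$$

*Distance between the data laws.* Cell memberships are independent of $\Psi$ and have the same law under both structures. Given the memberships, the triples in different cells are independent once $\Psi$ is integrated out.

Within $B$, the density of one triple given $\Psi$ is affine in $(z_B,u_B,v_B)$. The mean of a monomial $z_B^iu_B^sv_B^t$ can depend on the structure only when $s$ and $t$ are both odd. It then equals $\pm\mathbb E[(-1)^{\iota_B}z_B^i]$, which is zero for $i<k$. So the two laws agree in every cell with at most $k+1$ members. By a union bound, the total variation distance between the laws of the $G$ groups is at most
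$$G\,2^{jd}\binom N{k+2}2^{-jd(k+2)}\le\frac{GN}6\,(N2^{-jd})^{k+1}.\tag{8}$$

#### Proof of Theorem 1 (Exponential Identification)

For the lower bound take $j=0$ and $k=N$ in the construction above, with $a=b=1$, say. The left side of (8) is zero, and (7) gives the claim.

For the upper bound, use $M=\lfloor\epsilon N\rfloor$ steps, all with level $j$ and degree zero. Split $m$ into $\Pi_{j,0}m$ and a remainder. Every $T_t$ preserves $V_{j,0}$. By Lemma 2, a run of $s$ unmarked steps has $L^1$ operator norm at most $\kappa\varrho^s$ on that space. There are at most $k+1$ runs, with total length at least $M-k$. Together with (F1) and (F2), this gives
$$\|T_M\cdots T_1m\|_*\le\kappa^{k+1}\big(\varrho^M+\|m-\Pi_{j,0}m\|_1\big).$$
Summing (F3) over $U$,
$$\big\|\mathbb E[\widehat\tau_g\mid\Psi]-\tau(\Psi)\big\|\le\kappa(1+\varepsilon_M)^{M+1}\big(\varrho^M+\|m-\Pi_{j,0}m\|_1\big).$$
No constant depends on $j$ or $\epsilon$. Choose $\epsilon$ so small that $1+\varepsilon_M\le\varrho^{-1/2}$ for all large $N$.

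Now let $j\to\infty$. Martingale convergence gives $\|m-\Pi_{j,0}m\|_1\to0$ for each $\Psi$. By dominated convergence,
$$\limsup_{j\to\infty}\|\mathbb E[\widehat\tau_g]-\tau\|\le\kappa\varrho^{M/2}.$$
Two structures with the same data law have the same $\mathbb E[\widehat\tau_g]$ for every $j$. Their targets thus differ by at most $2\kappa\varrho^{M/2}$. For bounded $N$, use $\Delta\le2K$. ∎

#### Proof of Theorem 2 (Exact Exponent)

I use two classical facts about approximation on $[\underline x,\overline x]$.

- For a function that is analytic on $\mathbb C\setminus\{0\}$, the $k$th Chebyshev coefficient is $O(\rho_1^k)$ for every $\rho_1\in(\rho,1)$ (Trefethen, 2013, Theorem 8.1, rescaled).
- The error of best uniform approximation of $1/x$ by polynomials of degree at most $N$ is $\frac12(1/\underline x-1/\overline x)\rho^N$. This is due to Chebyshev; see Achieser (1956).

*Step 1: Identified moments.* For $u,v\in\{0,1\}$ let $m_{uv}=(1,u,v,uv)\,m$. I claim that the data law determines
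$$\mathbb E\int f\,x_u^{4+k}s_v^{1+l}\,m_{uv}\qquad\text{for all }k,l\ge0\text{ with }k+l\le N-6.\tag{9}$$

Put $R_i=L_iY_i$, so that
$$\mathbb E[R_i\mid\Psi,C,D,A]=\sum_{i'}A_{ii'}\,m_{D_iD_{i'}}(C_i).$$
Let $I$ consist of $1,2,3,4$ and $k$ individuals with labels above $6$. Let $I'$ consist of $l$ further individuals with labels above $6$. Let $E_j$ be the event that the members of $I\cup\{5\}$ share a cell of level $j$, that $D_i=u$ on $I$, and that $D_i=v$ on $I'\cup\{6\}$. Consider the statistic
$$W_j=2^{jd(k+4)}\,\mathbf 1_{E_j}\,A_{16}(1-A_{26})\,(R_1-R_2)\prod_{i\in I'}A_{3i}(1-A_{4i}).$$

Condition on $\Psi,C,D$ and the links displayed in this formula. Where the other factors are nonzero, the mean of $R_1-R_2$ is $m_{uv}(C_1)+\Xi$, with
$$\Xi=w(C_1,C_2)\big[m_{uu}(C_1)-m_{uu}(C_2)\big]+\sum_{i\notin\{1,2,6\}}\big[w(C_1,C_i)m_{uD_i}(C_1)-w(C_2,C_i)m_{uD_i}(C_2)\big].$$
For fixed $N$, the term $\Xi$ is bounded. It is antisymmetric in $(C_1,C_2)$ and does not involve individual 6. Integrating out that individual produces the factor
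$$s_v(C_1,C_2):=\int w(C_1,c')\big(1-w(C_2,c')\big)x_v(c')\,dc'.$$

Let $\lambda_j$ be the law of $k+5$ points drawn independently and uniformly from one uniformly chosen cell. Its density is $2^{jd(k+4)}$ times the indicator of a shared cell. Cell averages of an integrable function $h$ converge to it in $L^1$, so $h(c_i)-h(c_1)\to0$ in $L^1(\lambda_j)$. Averaging $w$ in its first argument shows in the same way that $\|w(c_i,\cdot)-w(c_1,\cdot)\|_1\to0$ in $L^1(\lambda_j)$. Hence $s_v(c_i,c_{i'})-s_v(c_1)\to0$ in $L^1(\lambda_j)$ for all $i,i'$.

In the contribution of $\Xi$, antisymmetry allows $s_v(C_1,C_2)$ to be replaced by $\frac12[s_v(C_1,C_2)-s_v(C_2,C_1)]$. That contribution therefore tends to zero. The remaining part of $\mathbb E[W_j\mid\Psi]$ is
$$\int f(c_5)\prod_{i\in I}x_u(c_i)\;s_v(c_1,c_2)\,s_v(c_3,c_4)^l\,m_{uv}(c_1)\,d\lambda_j\ \longrightarrow\ \int f\,x_u^{4+k}s_v^{1+l}m_{uv}.$$
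All these integrands are bounded uniformly in $j$ and $\Psi$. So $\mathbb E[W_j]$ converges to (9).

*Step 2: Upper bound.* Multiply the Chebyshev series of $x^{-4}$ and $s^{-1}$, and keep the terms of total degree at most $N-6$. The resulting polynomial $q$ satisfies
$$\sup_{[\underline x,\overline x]^2}|1-x^4s\,q(x,s)|=O(N\rho_1^N).$$
Substitute $x=x_u$ and $s=s_v/\sigma_N$. By (9), each $\mathbb E\int fm_{uv}=(1,u,v,uv)\tau$ is within $O(N\rho_1^N)$ of an identified number. These four combinations determine $\tau$. Letting $\rho_1\downarrow\rho$ gives $\limsup\Delta(\mathcal L_N)^{1/N}\le\rho$.

*Step 3: Lower bound.* By Hahn–Banach and the Riesz theorem, there is a signed measure $\nu$ on $[\underline x,\overline x]$ of total mass $|\nu|=1$ that annihilates polynomials of degree at most $N$ and satisfies
$$\int z^{-1}d\nu=\tfrac12(1/\underline x-1/\overline x)\rho^N.$$
Let $\Psi=z$ have law $|\nu|$, and let $\varsigma=d\nu/d|\nu|\in\{-1,1\}$.

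Fix a set $B$ of small volume $\epsilon$, independent of $N$. Put $x_1=1/2$. Put $x_0=z$ on $B$ and $x_0=(1/2-\epsilon z)/(1-\epsilon)$ elsewhere. Take $w$ constant with $w(1-w)=\sigma_N$. Then $s_v/\sigma_N=1/2$, and Assumption 5 holds for small $\epsilon$.

Let $\tau_i=O_i(0,0,1,-1)'$ as in the earlier construction, now with $o=\pm\varsigma\underline x\,\mathbf 1_B/z$. The density of one triple $(C_i,D_i,(1-D_i)O_i)$ is affine in $(z,\pm\varsigma)$. The density of $N$ triples thus has the form $q_0(z)\pm\varsigma q_1(z)$ with polynomials of degree at most $N$. The second part integrates to zero against $|\nu|$, so both signs give the same data law. However,
$$\gamma=\pm\epsilon\underline x\int\frac{z+1/2}z\,d\nu=\pm\frac{\epsilon\underline x}4\Big(\frac1{\underline x}-\frac1{\overline x}\Big)\rho^N.\qquad∎$$

### A.2 Proofs of the Large Sample Results

Let $\kappa_*$ and $\varrho$ be the constants of Lemma 2 for degrees up to $k_0\ell$. Choose the integer $n_1$ so that $\kappa_*\varrho^{n_1}\le2^{-a-b-1}$. The definition of $j_0$ gives
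$$2^{-j_0d}\le2^dH^2/N.\tag{10}$$

#### Proof of Proposition 1: the bias

Condition on $\Psi$ and fix $U$ and $\xi$ in (6), with $k=|U|$.

*Step 1: The first phase.* Let $h_s$ be the result of applying the first $s$ blocks of operators $T_t$ to $h_0=m$. The spaces used in this phase are nested. Hence $h_{s-1}$ belongs to $V$ or to $m+V$, where $V$ is the space of block $s$. By Taylor's theorem, its $L^1$ distance from $V$ is at most $\kappa2^{-as}$. If block $s$ has no marked step, Lemma 2 gives
$$2^{as}\|h_s\|_*\le\kappa+\tfrac12\,2^{a(s-1)}\|h_{s-1}\|_*.$$
At most $k$ blocks contain a marked step, and each multiplies the norm by at most a constant. Thus $\|h_{j_1}\|_*\le\kappa^{k+1}2^{-aj_1}$.

The second phase has at most $k$ marked steps and at most $k+k_0$ unmarked runs. By (F1) and (F2),
$$\|T_t\cdots T_1m\|_*\le\kappa^{k+1}2^{-aj_1}\tag{11}$$
for every $t$ from the end of the first phase onward.

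*Step 2: Terms with $k\ge k_0$.* By (F3) and (11), their total is at most
$$\kappa2^{-aj_1}\sum_{k\ge k_0}\binom{M+1}k\varepsilon_M^k\le\kappa2^{-aj_1}\big((M+1)\varepsilon_M\big)^{k_0}e^{(M+1)\varepsilon_M}.$$
We have $(M+1)\varepsilon_M\le\kappa H^{5/4}N^{-1/4}$ and $k_0/4\ge b/d$. With (10), this is bounded by the right side of (2).

*Step 3: Terms with $k<k_0$.* There are at most $\kappa H^\kappa$ such pairs $(U,\xi)$. For each, Lemma 3 and (5) show that $\omega$ has $\|\cdot\|_{(b)}$ norm at most $\kappa$ in each argument, uniformly in the others. Lemma 3 and Assumption 4 also give $\|Q^{-1}\|_{(b)}\le\kappa$.

Some stage $s$ of the second phase has no marked step. Let $t_1$ be its last step, and put $U'=\{0\}\cup\{t\in U:t>t_1\}$. Hold fixed the covariates $c_t$ with $t\in U\setminus U'$. For a coordinate vector $\mathbf e$, define
$$\Phi(h)=\int\omega(c_U)\,\mathbf e'(T_M\cdots T_{t_1+1}h)(c_0)\prod_{t\in U'}f(c_t)\,dc_t.$$
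I claim that $\Phi(h)=\langle\psi,h\rangle$ for a function $\psi$ with
$$\|\psi\|_\infty\le\kappa M,\qquad\operatorname{dist}_\infty(\psi,V_{j_0,s\ell})\le\kappa M2^{-bj_0}.\tag{12}$$

Write $T_t=\iota_tI+F_t$, where $\iota_t=0$ if $t$ is marked with $\xi_t\ne0$, and $\iota_t=1$ otherwise. Then
$$T_M\cdots T_{t_1+1}=\Big(\prod_{t>t_1}\iota_t\Big)I+\sum_{t>t_1}\Big(\prod_{t_1<t'<t}\iota_{t'}\Big)T_M\cdots T_{t+1}F_t.$$
It suffices to prove (12), without the factor $M$, for each nonzero summand. There are three kinds.

(a) *The identity.* This contributes $\psi=\omega_0Q^{-1}\mathbf e$. Here $\omega_0(c)$ is $\omega$ at $c_0=c$, integrated against $f$ in the other variables of $U'$. Thus $\|\psi\|_{(b)}\le\kappa$, and Taylor's theorem applies on each cell.

(b) *An unmarked step $t$.* Here $F_th=-\eta\Pi_t(\Sigma h)$. Consider the functional defined like $\Phi$, but with the product $T_M\cdots T_{t+1}$. By (F1) and (F2), it has norm at most $\kappa$ on $L^1$. It therefore equals $h\mapsto\int y'h$ for some $y$ with $\|y\|_\infty\le\kappa$. The summand contributes $\psi=-\eta\Pi_ty$, which is bounded and lies in $V_{j_0,s\ell}$.

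(c) *A marked step $t$ with $\xi_t=(i,i')$.* Expand $\mathcal K_t$ in its basis. On a cell $B$ of level $j_0$, the summand contributes
$$\psi(c)=-\eta\sum_l\pi_l(c)\,\omega_l(c)\,Q(c)^{-1}\mathbf e_{i'},$$
where
$$\omega_l(c)=\int\omega(c_U)\big|_{c_t=c}\;\mathbf e'\Big(T_M\cdots T_{t+1}\big[2^{j_0d}\pi_l\mathbf 1_B\mathbf e_i\big]\Big)(c_0)\prod_{t'\in U'\setminus\{t\}}f(c_{t'})\,dc_{t'}.$$
The function in square brackets has $L^1$ norm at most one, and only $\omega$ depends on $c$. So (F1) and (F2) give $\|\omega_l\|_{(b)}\le\kappa$. Step $t$ comes after stage $s$, so $\pi_l$ has degree at most $(s-1)\ell$. Replace $\omega_lQ^{-1}$ by its Taylor polynomial on $B$, which has degree at most $\ell$. The result has degree at most $s\ell$ and differs from $\psi$ by at most $\kappa2^{-bj_0}$.

This proves (12). Now let $h$ be the input of stage $s$, let $\overline S$ be the operator of that stage, and put $n_2=n_1\lceil\log_2N\rceil$. The function $h$ depends only on the covariates that were held fixed. By Lemma 2 and (12),
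$$|\Phi(\overline S^{n_2}h)|=|\langle\overline S^{n_2}\psi,h\rangle|\le\kappa M\big(2^{-bj_0}+N^{-b}\big)\|h\|_1.$$
Integrate over the fixed covariates and apply (11) and (10). Each term is at most $\kappa H^\kappa N^{-\theta}2^{-aJ}$. Summing the terms proves (2). ∎

#### Proof of Proposition 1: the variance

Condition on $\Psi$, and let $v=2^{-j_0d}$. Write $\widehat\tau_g=\sum_B\widehat\tau_B$, where $B$ ranges over cells of level $j_0$ and $\widehat\tau_B$ collects the terms with $C_i\in B$. All steps have level at least $j_0$. So $\widehat\tau_B$ depends only on the vectors $(C_i,X_i,Y_i)$ with $C_i\in B$. For a given $B$, put
$$\nu_t=\frac{\#\{i\in I_t:C_i\in B\}}{nv},\qquad\zeta_t=\max\Big(1,\frac{\nu_t}{2K}\Big),\qquad\zeta_B=\prod_{t=0}^M\zeta_t.$$

*Step 1: A bound that depends only on covariates.* Track the quantity $1+\sup_B\|\widehat m_t\|$. By (1), each of the $n_1J$ steps with level above $j_0$ multiplies it by at most $\kappa2^{dJ}\zeta_t$.

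The other steps form at most $k_0+1$ runs with level $j_0$ and constant degree. In a run that starts from a function $h$, the difference $\widehat m_t-h$ is a polynomial on $B$, and
$$\widehat m_t-h=(I-\eta\widehat\Sigma_t)(\widehat m_{t-1}-h)+y_t.$$
Use the $L^2$ norm of the uniform distribution on $B$. Then $\|y_t\|\le\kappa\zeta_t(1+\sup_B\|h\|)$. The operator $\widehat\Sigma_t$ is symmetric, and its quadratic form at a polynomial $q$ is
$$0\le\frac1{nv}\sum_{i\in I_t,\,C_i\in B}\big(X_i'q(C_i)\big)^2\le\nu_tK^2\Lambda\|q\|^2.$$
The choice of $\eta$ gives $\|I-\eta\widehat\Sigma_t\|\le\zeta_t$. A whole run thus multiplies the tracked quantity by at most $\kappa M$ times the product of its $\zeta_t$. Combining all steps,
$$\|\widehat\tau_B\|\le v\,\Gamma\,\zeta_B,\qquad\Gamma=\kappa H^\kappa e^{\kappa J^2}.\tag{13}$$

*Step 2: Moments of $\zeta_B$.* If $j_0=0$, then $\zeta_B=1$. Otherwise $v\ge H^2/N$, so $nv\ge H/\kappa$. The $\nu_t$ are independent, with mean at most $K$ and variance at most $K/(nv)$. Since $\zeta_t^2\le1+(\nu_t-\mathbb E\nu_t)^2/K^2$,
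$$\mathbb E\zeta_B^2\le(1+\kappa/H)^{M+1}\le\kappa.$$

Changing one covariate changes $\zeta_B$ by at most a constant factor. The same moment bound therefore holds when $B$ is the random cell that contains a given $C_i$. To see this, replace $C_i$ by an independent copy in the counts, which makes the counts independent of that cell.

*Step 3: Resampling.* The Efron–Stein inequality bounds the variance of a function of independent inputs by half the sum of the mean squared changes from resampling each input (Boucheron et al., 2013, Theorem 3.1). Generate the network from the candidate graph described in the proof of Lemma 1. The inputs are the individual vectors $(C_i,D_i,\tau_i)$ and, for each pair, its candidate indicator and uniform variable.

Resampling one input changes $(C_i,X_i,Y_i)$ only for $i$ in a set $\mathcal N$, defined as follows.

- For an individual, $\mathcal N$ is her ball of radius $r$ in the candidate graph. Here $\mathbb E|\mathcal N|^2\le\kappa$, by the bound on tree sizes in the proof of Lemma 1.
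- For a pair, $\mathcal N$ is empty unless the pair is a candidate before or after resampling. In that case it is the union of the two endpoints' balls in the candidate graph without that pair. Here $\mathbb E|\mathcal N|^2\le\kappa/N$.

In both cases $\mathcal N$ is independent of all old and new covariates. Only cells containing an old or new covariate of a member of $\mathcal N$ are affected. By (13), Step 2 and Cauchy–Schwarz, the mean squared change is at most $\kappa v^2\Gamma^2\,\mathbb E|\mathcal N|^2$. Summing over inputs gives $\kappa Nv^2\Gamma^2$. With (10), this proves (3). ∎

#### Proof of Theorem 3 (Minimax Rate)

*Upper bound.* Choose $J$ by (4). For small $\epsilon_0$, we have $M<N$ for all $N$ above a constant. For smaller $N$ the risk is bounded, and the term $e^{-N/\kappa}$ covers it.

Because $J\le\epsilon_0N$,
$$H^{5/4}N^{-1/4}\le\kappa\epsilon_0^{1/4}J+\kappa.$$
Also $\log N\le(J+1)^2/\epsilon_0^2$, so $H$ is bounded by a polynomial in $J$. Finally, $J^2\le\epsilon_0^2\log GN$. The constants in Proposition 1 do not depend on $\epsilon_0$. Fixing $\epsilon_0$ small enough, we obtain
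$$\big\|\mathbb E[\widehat\tau_g\mid\Psi]-\tau(\Psi)\big\|\le\kappa N^{-\theta}2^{-aJ/2},\qquad
\operatorname{tr}\operatorname{Var}(\widehat\tau_g\mid\Psi)\le\kappa\frac{(GN)^{\epsilon_1}}N,\tag{14}$$
where $\epsilon_1=1/(8\theta+2)$.

The bias is then at most $\kappa\,\mathcal E_{1/\kappa}$. The variance of $\widehat\tau$ is at most $\kappa/G+\kappa(GN)^{\epsilon_1-1}$. If $(GN)^{\epsilon_1}\le N$, the second term is at most $\kappa/G$. Otherwise $N<(GN)^{\epsilon_1}$, and $(2\theta+1)\epsilon_1\le1/2$ gives
$$(GN)^{\epsilon_1-1}\le N^{-2\theta}(GN)^{-1/2}\le\kappa N^{-2\theta}e^{-2\sqrt{\log GN}}.$$
This proves the upper bound.

*Lower bound.* Suppose two data laws are at total variation distance at most $1/2$. Then every estimator errs by at least half the distance between their targets with probability at least $1/4$ under one of them. I apply this three times.

1. Take $P_\pm$ with $j=0$ and $k=N$. The data laws are equal, and (7) gives the term $e^{-\kappa N}$.
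2. Take $P_\pm$ with $k=\lceil\sqrt{\log GN}\rceil$, and let $j$ be the smallest integer with $N2^{-jd}\le e^{-k}$. Then (8) is at most $1/6$. The separation (7) is at least $\kappa^{-1}N^{-\theta}e^{-\theta k}(10e)^{-k}$, which gives the middle term.
3. Take the same $w$, with $f=1$, $p=1/2$ and $\tau_i=\Psi\mathbf u$. Let $\Psi\in\{-1,1\}$ have mean $\pm1/(4\sqrt G)$. By Pinsker's inequality, the two laws of $(\Psi_1,\dots,\Psi_G)$ are within $1/2$ in total variation. This gives the term $G^{-1/2}$. ∎

#### Proof of Theorem 4 (Limiting Distribution)

The errors $\widehat\tau_g-\tau(\Psi_g)$ are i.i.d. across groups. If $B_N$ and $V_N$ bound their conditional bias and conditional variance, then
$$\mathbb E\|\widehat\tau-\overline\tau\|^2\le B_N^2+V_N/G.$$
Part (i) follows from Proposition 1 with $J=0$. It is trivial for the finitely many $N$ with $M\ge N$.

In part (ii), $\sqrt G\,B_N\to0$ and $V_N\to0$. In the first case this follows from (14), because $J\to\infty$ and $(GN)^{\epsilon_1}=O(N^{1/2})$. In the second it follows directly from Proposition 1. Hence $\sqrt G(\widehat\tau-\overline\tau)\to0$ in mean square.

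The vectors $\tau(\Psi_g)$ are i.i.d. and bounded, so the Lindeberg–Feller theorem applies to $\overline\tau$. Moreover, $G^{-1}\sum_g\|\widehat\tau_g-\tau(\Psi_g)\|^2$ has mean at most $B_N^2+V_N\to0$. Therefore $\widehat\Omega-\operatorname{Var}(\tau(\Psi))\to_p0$, and Slutsky's theorem completes part (ii).

In part (iii), $\sqrt G\,N^{-\theta}$ is at least a positive power of $GN$. It therefore dominates $e^{\kappa\sqrt{\log GN}}$, and the lower bound of Theorem 3 gives the claim. ∎

### A.3 Supporting Lemmas

All statements in this section are conditional on $\Psi$.

**Lemma 1 (Higher-Order Dependence).** *Under Assumptions 1–3, if $|U|=k\ge1$, the signed measure (5) has total variation norm at most $(\kappa k/N)^{k/4}$ for every $c_U$.*

**Lemma 2 (Contraction).** *Suppose Assumptions 3 and 4 hold. Fix a maximal degree and $\eta\in(0,K^{-3}]$. There are $\kappa_*\ge1$ and $\varrho\in(0,1)$ with the following property. For every level $j$, every admissible degree $\ell$, every $s\ge0$ and $q\in\{1,\infty\}$, the operator $\overline Sh=h-\eta\Pi_{j,\ell}(\Sigma h)$ satisfies*
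$$\|\overline S^sh\|_q\le\kappa_*\operatorname{dist}_q(h,V_{j,\ell})+\kappa_*\varrho^s\|h\|_q.$$
*Moreover, $\langle\psi,\overline Sh\rangle=\langle\overline S\psi,h\rangle$.*

**Lemma 3 (Smooth Conditional Moments).** *Under Assumptions 1, 2 and 6, let $F(A,D)$ satisfy $|F|\le1$, and let $i\in S$. The function $c_i\mapsto\mathbb E[F\mid C_S=c_S]$ has $\|\cdot\|_{(b)}$ norm at most $\kappa$, uniformly in $N$, $S$ and the other arguments.*

#### Proof of Lemma 1 (Higher-Order Dependence)

Let $q=\min(1,K/N)$. Make each pair a *candidate* independently with probability $q$, and give it an independent uniform variable. A candidate becomes a link if this variable is at most $w(C_i,C_j)/q$. This produces the correct network law, and the candidate graph is independent of the individual data. The vector $X_t$ is determined by the candidate paths of length at most $r$ from $t$ and the variables attached to them.

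*Step 1: Independent trees.* For each $t\in U$, build an independent tree $\mathcal T_t$ of depth $r$. Its root has label $t$, covariates $c_t$, and a treatment drawn given $c_t$. For each label in $\{1,\dots,N\}$, every node of depth less than $r$ independently has a child with that label with probability $q$. Each child carries a fresh draw of $(C,D)$ and a fresh uniform variable for the edge to its parent. Labels may repeat.

*Step 2: A coupling of all terms in (5).* Given $S\subseteq U$, place the roots of $\mathcal T_t$, $t\in S$, in a queue in increasing order. They are the *representatives* of their labels. Remove nodes in first-in, first-out order. When a node of depth less than $r$ that represents $i$ is removed, do the following for each label $i'\ne i$ that has no previously removed representative.

- Declare $\{i,i'\}$ a candidate exactly when the node has a child labeled $i'$, and use that child's uniform variable.
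- If there is such a child and $i'$ has no representative, make the child its representative. The child supplies $(C_{i'},D_{i'})$ and joins the queue.

Each pair and each individual is decided at most once, from variables not examined before. The procedure therefore has the law of a breadth-first exploration of the candidate graph to depth $r$ from $S$, given $C_S=c_S$. It determines regressors $X_t^S$ for $t\in S$.

For $t\in U\setminus S$, put $X_t^S=X_t^{\{t\}}$. The exploration from $S$ uses only the trees indexed by $S$. Hence $X^S=(X_t^S)_{t\in U}$ has the product law in term $S$ of (5).

Suppose some $\mathcal T_t$ shares no label with any other tree. Then its exploration does not interact with the others, and $X^{S\cup\{t\}}=X^S$ for all $S\not\ni t$. The alternating sum of the point masses at the $X^S$ is then zero. Consequently
$$\|\mu_U(\cdot\mid c_U)\|_{TV}\le2^k\,\mathbb P(E),$$
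where $E$ is the event that every tree shares a label with another tree.

*Step 3: The probability of $E$.* Let $W$ be the total number of nodes. If $e_s$ is the mean of the exponential of the size of one tree of depth $s$, then $e_0=e$ and
$$e_{s+1}=e\big(1+q(e_s-1)\big)^N\le e^{1+Ke_s}.$$
Thus $\mathbb Ee^W\le\kappa^k$, and $\mathbb P(W>y)\le\kappa^ke^{-y}$.

Generate the nodes one at a time, starting with the $k$ roots. Call a node a *repeat* if its label has appeared before. For each repeat, join its tree to the tree in which its label first appeared. On $E$, every tree is joined to a different tree, so there are at least $k/2$ repeats.

As long as at most $y$ nodes exist, at most $y^2$ trials can produce a repeat. Each succeeds with conditional probability $q$. By the Chernoff bound,
$$\mathbb P(E,\ W\le y)\le\mathbb P\big(\operatorname{Bin}(\lfloor y^2\rfloor,q)\ge k/2\big)\le(2ey^2q/k)^{k/2}.$$
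Take $y=k(N/k)^{1/4}$. The last bound is at most $(2eK)^{k/2}(k/N)^{k/4}$, and $e^{-y}\le(k/N)^{k/4}$. The lemma follows. ∎

#### Proof of Lemma 2 (Contraction)

We have $K^{-2}I\preceq\Sigma\preceq K^3I$. Let $P$ be the projection onto $V=V_{j,\ell}$ that is orthogonal for $\langle\cdot,\cdot\rangle$. On each cell, the Gram matrix of the basis, weighted by $\Sigma$ and the uniform distribution, has eigenvalues in $[K^{-2},K^3]$. So $P$ has a kernel bounded by $\kappa2^{jd}$ and supported on pairs in the same cell. It is therefore bounded on $L^1$ and $L^\infty$ uniformly in $j$, and
$$\|h-Ph\|_q\le\kappa\operatorname{dist}_q(h,V).$$

Since $\Pi_{j,\ell}(\Sigma(h-Ph))=0$, we have $\overline S^sh=(h-Ph)+\overline S^sPh$. On the polynomials of one cell, $\overline S$ acts as the identity minus $\eta$ times the Gram matrix. Its eigenvalues lie in $[0,\varrho]$ with $\varrho=1-\eta K^{-2}$. The normalized $L^1$, $L^2$ and $L^\infty$ norms of these polynomials are equivalent uniformly over cells. This gives the inequality. The symmetry of $\overline S$ follows from that of $\Pi_{j,\ell}$ and $\Sigma$. ∎

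#### Proof of Lemma 3 (Smooth Conditional Moments)

First condition on all covariates. As a function of $c_i$, the mean of $F$ is a multi-affine polynomial in the $N$ functions $p(c_i)$ and $w(c_i,c_{i'})$, $i'\ne i$. This polynomial is bounded by one on $\{0,1\}^N$. By inclusion–exclusion, a monomial of degree $s$ has coefficient at most $2^s$ in absolute value.

The Hölder norm satisfies $\|h_1h_2\|_{(b)}\le\kappa_0\|h_1\|_{(b)}\|h_2\|_{(b)}$ for some $\kappa_0\ge1$. The norm of the conditional mean is therefore at most
$$(1+2\kappa_0K)(1+2\kappa_0K/N)^{N-1}\le e^{4\kappa_0K}.$$
Integrating over the covariates outside $S$ preserves this bound. ∎
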